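# Learning from the Worst-Case Shift: The Round–Sample Tradeoff of Distributionally Robust PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributionally robust risk of a classifier is its error under a worst-case distribution. We ask how much is gained by deploying classifiers and retraining on data from the worst-case distributions they provoke. For the 0–1 loss, classes of VC dimension $d$, and Cressie–Read balls of order $k>1$ and bounded radius $\rho$, we determine the minimax sample complexity for every fixed number $r$ of sampling rounds, up to a logarithmic factor.

Let $t$ be the largest integer with $t(t+1)/2\le r$, and put $K=k^t$ and $K_\star=K/(K-1)$. For $d\gtrsim t^3$, the realizable and agnostic complexities have orders
$$
\max\Big\{\frac1\varepsilon,\frac{\rho^{1/(K-1)}}{\varepsilon^{K_\star}}\Big\}(d+\log\delta^{-1})
\quad\text{and}\quad
\max\Big\{\frac1{\varepsilon^2},\frac{\rho^{1/(K-1)}}{\varepsilon^{K_\star\vee2}}\Big\}(d+\log\delta^{-1}).
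$$
These are the known one-round rates with $k$ replaced by $k^t$. Interaction thus raises the order of the divergence to a power, and the power increases exactly at the triangular numbers $r=3,6,10,\dots$. In particular, a second round does not improve the exponent, whereas a third squares the order. The realizable analysis extends to every $f$-divergence and to learning from batches of random counterexamples.

## 1 Introduction

In distributionally robust PAC learning, the learner samples from a distribution $P$ and is tested on the distribution near $P$ that is least favorable to it. Aigner-Horev, Rosenberg and Weiss (2026) showed that this is expensive. The adversary inflates rare errors, so the learner must find mistakes that its sample seldom displays. Under a Cressie–Read divergence of order $k$, the realizable cost rises from $1/\varepsilon$ to $1/\varepsilon^{k/(k-1)}$.

An adversary that inflates rare errors also exposes them. If a classifier is deployed and the worst shift takes place, then the data collected afterwards contain many of the examples that the learner lacked. As the classifier improves, its remaining errors are inflated by larger factors. We determine what this feedback is worth, and how many deployments are needed to use it.

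*Notation.* Throughout, $k>1$ and an upper bound $\bar\rho\ge1$ on the radius are fixed. The constants in $\lesssim$, $\asymp$, $O(\cdot)$, and those called $c$ or $C$, depend on these two parameters only. The symbol $\tilde\Theta$ also hides a factor $t^{O(1)}\log(e/\varepsilon)$. We write $a\vee b$ and $a\wedge b$ for maximum and minimum, $k_\star=k/(k-1)$, and $T_t=t(t+1)/2$. The usual measurability conventions for VC classes apply.

### 1.1 Learning from the Worst-Case Shift: Problem Setup

Let $P$ be a distribution on $\mathcal X\times\{-1,1\}$. A classifier $g$ has error set $E_g=\{(x,y):g(x)\ne y\}$ and error $p_g=P(E_g)$. Its robust risk is
$$
\mathcal R(g)=\sup\big\{Q(E_g):Q\ll P,\ \mathbb E_Pf_k(dQ/dP)\le\rho\big\},
\qquad f_k(u)=\frac{u^k-ku+k-1}{k(k-1)}.
$$
It is known that $\mathcal R(g)=\mathcal Q(p_g)$ for a scalar function $\mathcal Q$, the *event-inflation map*, and that the supremum is attained at
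$$
P^g=\mathcal Q(p_g)\,P(\cdot\mid E_g)+(1-\mathcal Q(p_g))\,P(\cdot\mid E_g^c); \tag{1}
$$
see Aigner-Horev et al. (2026, Section 2). We call $P^g$ the *response* to $g$, and set $P^g=P$ if $p_g\in\{0,1\}$. By strict convexity, it is the only maximizer when $\mathcal R(g)<1$. When $\mathcal R(g)=1$, it is the maximizer of least divergence.

**Definition 1 (Learning in $r$ rounds).** An *$r$-round learner* receives an i.i.d. sample from $P$ in round 1. In each later round, it names a finite list of classifiers, chosen using the earlier rounds and with repetitions allowed. It then receives one independent example from $P^g$ for each entry $g$. It may also request further examples from $P$. After round $r$ it outputs a classifier $\hat g$. The learner may be randomized and improper. Its *sample size* is the maximal total number of examples that it uses.

Let $\mathcal M_r^{\rm agn}(\varepsilon,\delta;\mathcal H)$ be the least sample size that ensures
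$$
\mathcal R(\hat g)\le\inf_{h\in\mathcal H}\mathcal R(h)+\varepsilon
$$
with probability at least $1-\delta$, for every $P$. Define $\mathcal M_r^{\rm real}$ by restricting to those $P$ for which some $h\in\mathcal H$ has $p_h=0$. Writing $d$ in place of $\mathcal H$ denotes the supremum over classes of VC dimension at most $d$.

The case $r=1$ is ordinary distributionally robust PAC learning. Our learners deploy one classifier per round. Our lower bounds allow a different classifier for every example.

### 1.2 Relevant Prior Results

Hu et al. (2018) showed that robust 0–1 risk is monotone in ordinary error. Duchi and Namkoong (2021) obtained minimax rates for bounded losses, and Zhou and Liu (2023) treated VC classes for $k=2$. For $K>1$, put
$$
\Psi^{\rm real}_K(\varepsilon)=\max\Big\{\frac1\varepsilon,\frac{\rho^{1/(K-1)}}{\varepsilon^{K_\star}}\Big\},
\qquad
\Psi^{\rm agn}_K(\varepsilon)=\max\Big\{\frac1{\varepsilon^2},\frac{\rho^{1/(K-1)}}{\varepsilon^{K_\star\vee2}}\Big\}.
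$$
Aigner-Horev et al. (2026) proved that the one-round complexities are $\Psi_k^{\rm real}(\varepsilon)(d+\log\delta^{-1})$ and, up to a logarithm, $\Psi_k^{\rm agn}(\varepsilon)(d+\log\delta^{-1})$. In these works the learner does not sample from the adversary.

Distributions that react to the deployed model are the subject of performative prediction (Perdomo et al., 2020). The closest results to ours concern *random counterexamples*, where deploying $g$ yields examples from $P(\cdot\mid E_g)$ (Angluin and Dohrn, 2017). Głuch and Urbanke (2021) showed that $d\,\mathrm{polylog}(1/\varepsilon)$ counterexamples suffice in the realizable case, using polylogarithmically many rounds. Shirali, Abebe and Hardt (2023) analyzed particular designs with few rounds. Section 4 discusses these results, which do not determine the optimal tradeoff between rounds and samples.

### 1.3 Main Results: Abridged Formulations

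**Theorem 2 (Round–sample tradeoff).** *Let $T_t\le r<T_{t+1}$, $K=k^t$, and $0<\rho\le\bar\rho$. If $d\ge Ct^3$, $\varepsilon\le c/t^3$ and $\delta\le1/8$, then*
$$
\mathcal M_r^{\rm real}(\varepsilon,\delta;d)=\tilde\Theta\big(\Psi_K^{\rm real}(\varepsilon)(d+\log\delta^{-1})\big),
$$
$$
\mathcal M_r^{\rm agn}(\varepsilon,\delta;d)=\tilde\Theta\big(\Psi_K^{\rm agn}(\varepsilon)(d+\log\delta^{-1})\big).
$$
*The upper bounds hold for all $d\ge1$ and $\varepsilon,\delta\in(0,1)$.*

| Rounds $r$ | 1 (known) | 2 | 3–5 | 6–9 | 10–14 |
|---|---|---|---|---|---|
| Effective order $K$ | $k$ | $k$ | $k^2$ | $k^3$ | $k^4$ |
| Realizable, $k=2$ | $2$ | $2$ | $4/3$ | $8/7$ | $16/15$ |
| Agnostic, $k=5/4$ | $5$ | $5$ | $25/9$ | $125/61$ | $2$ |

*Table 1. The effective order, and the optimal exponent of $1/\varepsilon$ at a fixed radius.*

The theorem also determines how many rounds remove the statistical cost of robustness. Fix $\rho>0$ and $\delta\le1/8$, and let $\varepsilon\downarrow0$.

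- The classical agnostic exponent $2$ is attained exactly when $k^t\ge2$. For large $d$, this takes $T_{\lceil\log_k2\rceil}$ rounds, independently of $\varepsilon$.
- Put $L=\log_k\log(1/\varepsilon)$ and let $d\ge CL^3$. The realizable complexity $(d/\varepsilon)\,\mathrm{polylog}(1/\varepsilon)$ takes $(\frac12+o(1))L^2$ rounds. Indeed, the overhead $(\rho/\varepsilon)^{1/(k^t-1)}$ is bounded for $t=\lceil L\rceil$. It is superpolylogarithmic for $t\le(1-\eta)L$, for any fixed $\eta>0$.

#### 1.3.1 Our Approach: An Overview

A sample of size $n$ from $P$ detects error regions of mass about $b=d/n$. Deploying a classifier of error $p$ improves this resolution to $b\,p/\mathcal Q(p)\approx b\,p^{1/k}$, at a fixed radius. Iterating gives scales $s_1\gg s_2\gg\cdots$ with $\mathcal Q(s_t)\approx b^{1-1/k^t}$. This accounts for the order $k^t$.

The improved resolution applies only where the deployed classifier errs. Correcting a classifier of error $s_{j-1}$ changes predictions in places that have never been magnified, and it can introduce new errors as large as $s_1$. Further deployments reduce these to $s_2$, then to $s_3$, and so on. Passing from $s_{j-1}$ to $s_j$ therefore takes $j$ rounds. Our lower bound forces every learner through this sequence. It hides random curves inside random surfaces, and no curve can be magnified appreciably until all earlier objects have been found.

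In the agnostic case, these corrections must preserve the optimal error up to a small additive term, with no spare round. We achieve this by greedily enlarging each correction region. If the best robust risk is $q\ge\varepsilon$, the sample size grows by a factor of about $(q/\varepsilon)^2$ relative to realizable learning at accuracy $q$. Maximizing over $q$ gives $\Psi_K^{\rm agn}$.

*Organization.* Section 2 studies the scales $s_j$, and Section 3 states the four bounds behind Theorem 2. Their proofs are in Appendices A and B. Section 4 treats related models and the KL divergence.

## 2 Iterated Event Inflation

### 2.1 General Inflation Maps

Call $\mathcal Q:[0,1]\to[0,1]$ *admissible* if $\mathcal Q(0)=0$, $\mathcal Q(p)\ge p$, and both $\mathcal Q$ and
$$
w(p)=p/\mathcal Q(p)
$$
are nondecreasing. The inflation map of any $f$-divergence ball is admissible, because joint convexity of the divergence makes it concave. Formula (1) and Definition 1 make sense for every admissible map.

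Set $w(0)=0$, and extend by $\mathcal Q(p)=p$ and $w(p)=1$ for $p>1$. The two monotonicity properties give, for $\lambda\ge1$, $p>0$ and $\Delta\ge0$,
$$
w(\lambda p)\le\lambda w(p),\qquad
\mathcal Q(\lambda p)\le\lambda\mathcal Q(p),\qquad
\mathcal Q(p+\Delta)\le\mathcal Q(p)+\frac{\Delta}{w(p)}. \tag{2}
$$
Also $p\le w(p)\le1$ on $[0,1]$. If $p_g>0$, then
$$
\frac{dP^g}{dP}=\frac1{w(p_g)}\ \text{ on }E_g,
\qquad
\frac{dP^g}{dP}\le1\ \text{ on }E_g^c. \tag{3}
$$

For $b\in(0,1]$, define the scales $s_j=s_j(b)$ by
$$
s_0=1,\qquad s_{j+1}=b\,w(s_j). \tag{4}
$$
They are positive and nonincreasing in $j$, and $s_1=b$.

### 2.2 Iterated Inflation: Cressie–Read Family

We use the following facts from Aigner-Horev et al. (2026, Section 2.2 and Appendix A.2). The Cressie–Read map is continuous, and on $[0,1]$ it equals $1$ exactly for $p\ge p_c=(1+k(k-1)\rho)^{-1/(k-1)}$. For $0<p<p_c$,
$$
\frac{\mathcal Q(p)}{k_\star p}\le\mathcal Q'(p)\le\frac{\mathcal Q(p)}p,
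\qquad
\mathcal Q(p)\asymp p+\rho^{1/k}p^{1-1/k}. \tag{5}
$$
Iteration preserves the form of the last expression and changes its order.

**Lemma 3 (Iteration raises the order).** *Let $0<\rho\le\bar\rho$ and $K=k^t$. Uniformly in $t\ge1$ and $b\in(0,1]$,*
$$
\mathcal Q(s_t(b))\asymp b+\rho^{1/K}b^{1-1/K}.
$$
*In particular, there are constants $c_1\le1\le C_1$ such that, for $\varepsilon\in(0,1]$,*
$$
b\le\frac{c_1}{\Psi_K^{\rm real}(\varepsilon)}\ \Longrightarrow\ \mathcal Q(s_t(b))<\varepsilon,
\qquad
b\ge\frac{C_1}{\Psi_K^{\rm real}(\varepsilon)}\ \Longrightarrow\ \mathcal Q(s_t(b))>2\varepsilon.
$$

## 3 Sample Complexity Analysis

### 3.1 Realizable Case

The next two theorems hold for every admissible map, with universal constants. In particular, they need no bound on the radius.

**Theorem 4 (Realizable upper bound).** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. Let $t\ge1$, $b\in(0,1]$ and $\delta\in(0,1)$. There is a $T_t$-round learner of sample size*
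$$
O\Big(\frac{t^3}b\Big(d\log\frac{2t}b+\log\frac1\delta\Big)\Big)
$$
*whose output satisfies $p_{\hat g}\le s_t(b)$ with probability at least $1-\delta$, for every realizable $P$.*

**Theorem 5 (Realizable lower bound).** *For $t\ge1$ and $d\ge Ct^3$, there is a class of VC dimension at most $d$, on a countable domain, with the following property. Let $0<b\le1/(Ct^3)$ and $\delta\le1/4$. Suppose that a learner with fewer than $T_{t+1}$ rounds achieves $p_{\hat g}<s_t(b)/2$ with probability at least $1-\delta$, for every realizable $P$. Then its sample size is at least*
$$
\frac{d+\log\delta^{-1}}{Ct^6b}.
$$

The realizable part of Theorem 2 follows from Lemma 3. Take $b=c_1/\Psi_K^{\rm real}(\varepsilon)$ in Theorem 4. Take $b=C_1/\Psi_K^{\rm real}(\varepsilon)\le C_1\varepsilon$ in Theorem 5, and use $\mathcal Q(s_t/2)\ge\mathcal Q(s_t)/2>\varepsilon$.

### 3.2 Agnostic Case

We return to the Cressie–Read map with $0<\rho\le\bar\rho$.

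**Theorem 6 (Agnostic upper bound).** *For $t,d\ge1$, $K=k^t$ and $\varepsilon,\delta\in(0,1)$,*
$$
\mathcal M_{T_t}^{\rm agn}(\varepsilon,\delta;d)\lesssim
t^5\,\Psi_K^{\rm agn}(\varepsilon)\Big(d\log\frac{et}\varepsilon+\log\frac1\delta\Big).
$$

**Theorem 7 (Agnostic lower bound).** *If $\mathcal H$ has VC dimension $d\ge2$, $\varepsilon\le c$ and $\delta\le1/8$, then for every $r$,*
$$
\mathcal M_r^{\rm agn}(\varepsilon,\delta;\mathcal H)\gtrsim\frac{d+\log\delta^{-1}}{\varepsilon^2}.
$$

Since the radius is bounded, $\Psi_K^{\rm agn}(\varepsilon)\asymp\varepsilon^{-2}\vee\Psi_K^{\rm real}(\varepsilon)$. Theorems 6 and 7, together with the realizable lower bound, thus give the agnostic part of Theorem 2.

## 4 Comparison with Prior Work and the Case of KL

**Random counterexamples.** This model corresponds to the admissible map with $\mathcal Q=1$ on $(0,1]$, for which $s_t=b^t$. Fix $T_t\le r<T_{t+1}$, let $d\ge Ct^3$, and fix the confidence. Theorems 4 and 5 show that reaching ordinary error $\varepsilon$ in $r$ rounds costs
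$$
\tilde\Theta(d\,\varepsilon^{-1/t})
$$
examples. Taking $b=1/2$ in Theorem 4 gives $d\,\mathrm{polylog}(1/\varepsilon)$ examples in $O(\log^2(1/\varepsilon))$ rounds. The algorithm of Głuch and Urbanke (2021) uses order $\log^3(1/\varepsilon)$ iterations.

Given a subroutine with error $\alpha$, Shirali et al. (2023) obtain error $O(\alpha^2)$ in three rounds and $O(\alpha^3)$ with a hierarchical design. Their lower bounds concern a particular sequential design. Theorem 5 applies to all learners. With $\alpha$ read as the sampling resolution $b$, our results show that exactly six rounds are needed for the third power.

**Borrowed ideas.** Our three-round realizable learner is a relative of the majority of three of Schapire (1990). Głuch and Urbanke (2021) also flip a classifier on a region in order to sample correctly classified points. Haghtalab, Montasser and Qiao (2025) use a hierarchy of scales for round lower bounds in multi-distribution learning. Hiding a set through a random polynomial is the principle of Shamir's (1979) secret sharing.

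**Dependence on the class.** With one round, all nontrivial classes of the same VC dimension have the same rate. This fails with interaction. Suppose that the positive sets of $\mathcal H$ are closed under arbitrary intersections, and always deploy the smallest consistent hypothesis. In the realizable case its error sets decrease, so (3) and the standard VC bound yield $p_{i+1}\le b\,w(p_i)$ for the successive errors. Such a class attains the order $k^r$ in $r$ rounds.

We do not determine the tradeoff for $d\ll t^3$. Our upper bounds also rely on the response being (1), and we make no claim about approximately optimal adversaries.

### 4.1 The Case of KL

For a KL ball of fixed radius, $\mathcal Q(p)\sim\rho/\log(1/p)$ as $p\downarrow0$ (Aigner-Horev et al., 2026, Section 4.1). Induction in (4) gives $\log(1/s_t(b))\sim t\log(1/b)$ as $b\downarrow0$, for fixed $t$. Apply Theorems 4 and 5 with $\log(1/b)=(1\pm\eta)\rho/(t\varepsilon)$, for arbitrarily small $\eta>0$. For fixed $T_t\le r<T_{t+1}$, $d\ge Ct^3$ and $\delta\le1/4$, we obtain
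$$
\log\mathcal M_r^{\rm real}(\varepsilon,\delta;d)\sim\frac{\rho}{t\,\varepsilon}
\qquad(\varepsilon\downarrow0).
$$
For KL, then, interaction divides the effective radius by $t$, with the same triangular thresholds.

## Appendix A. Supplementary Material for Section 2

### A.1 Proof of Lemma 3

Replacing $\rho$ by $\rho\wedge1$ in the asserted expressions changes them by bounded factors, uniformly in $t$. We make this replacement below.

By (5) and $p_c\gtrsim1$, there is a constant $A\ge1$ such that
$$
A^{-1}w_0\le w\le Aw_0,\qquad w_0(p)=1\wedge(p/\rho)^{1/k}.
$$
Let $u_0=1$ and $u_{j+1}=b\,w_0(u_j)$. Since $\log w_0$ is $1/k$-Lipschitz in $\log p$,
$$
|\log(s_{j+1}/u_{j+1})|\le\log A+\tfrac1k|\log(s_j/u_j)|.
$$
Hence $|\log(s_t/u_t)|\le k_\star\log A$, and $\mathcal Q(s_t)\asymp u_t/w_0(u_t)$.

If $b\ge\rho$, then $u_t=b$ and $w_0(u_t)=1$. If $b<\rho$, then
$$
u_t=\rho\,(b/\rho)^{1+1/k+\dots+1/k^{t-1}},
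\qquad
u_t/w_0(u_t)=\rho\,(b/\rho)^{1-1/K}.
$$
Thus $\mathcal Q(s_t)\asymp F(b):=b\vee\rho^{1/K}b^{1-1/K}$. The two implications follow because $F(1/\Psi_K^{\rm real}(\varepsilon))=\varepsilon$ and $F(\lambda b)\ge\lambda^{1/k_\star}F(b)$ for $\lambda\ge1$. ∎

## Appendix B. Supplementary Material for Section 3

We identify $D\subseteq\mathcal X$ with $D\times\{-1,1\}$. Let $g\oplus D$ denote $g$ with its predictions reversed on $D$. Its error set is $(E_g\setminus D)\cup(D\setminus E_g)$.

### B.1 Proof of Theorem 4: Realizable Upper Bound

Put $a=b/(t+1)$. In each round, draw $O(a^{-1}(d\log(1/a)+\log(T_t/\delta)))$ examples. By Blumer et al. (1989), applied conditionally in each round, the following holds with probability at least $1-\delta$: every $h\in\mathcal H$ consistent with a round's sample has error at most $a$ under that round's distribution. By (3), every $h$ consistent with all data so far then satisfies
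$$
p_h\le a,\qquad
P(E_h\cap E_{g'})\le a\,w(p_{g'})\quad\text{for every }g'\text{ deployed so far}. \tag{6}
$$

The learner works in phases $j=1,\dots,t$. Phase $j$ takes $j$ rounds and produces $g_j$ with $p_{g_j}\le s_j$. Phase 1 returns a hypothesis consistent with the sample from $P$, whose error is at most $a\le s_1$.

In phase $j\ge2$, write $g=g_{j-1}$ and $D_0=\mathcal X$. For $i=1,\dots,j$:

1. Deploy $g$ if $i=1$, and deploy $g\oplus D_{i-1}$ otherwise.
2. Choose $h_i\in\mathcal H$ consistent with all data, and put $D_i=D_{i-1}\cap\{h_i\ne g\}$.

Return $g_j=g\oplus D_j$.

We show by induction on $i$ that $g\oplus D_i$ has error at most $s_i$. At a point of $E_g\setminus D_i$, one of $h_1,\dots,h_i$ agrees with $g$ and hence errs. By (6),
$$
P(E_g\setminus D_i)\le ia\,w(s_{j-1})\le ia\,w(s_{i-1}).
$$
At a point of $D_i\setminus E_g$, both $h_i$ and $g\oplus D_{i-1}$ err. Hence $P(D_i\setminus E_g)\le a\,w(s_{i-1})$, by the first inequality of (6) if $i=1$ and by the second otherwise. The sum of the two bounds is at most $b\,w(s_{i-1})=s_i$.

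The learner outputs $g_t$ after $1+\dots+t=T_t$ rounds. ∎

### B.2 Proof of Theorem 5: Realizable Lower Bound

**The class.** Let $\mathbb F$ be a field of prime size $\kappa$, and let $m\ge2$. The domain consists of the *cubes* $G_j=\{j\}\times\mathbb F^3$, for $1\le j\le t$. A parameter $\theta$ is a family of polynomials $\phi_{j,i}$ of degree less than $m$, indexed by $1\le j\le t$ and $0\le i\le j$. There are $J=T_{t+1}-1\le2t^2$ of them. They define $J$ *hidden sets*, namely the surfaces and curves
$$
S_{j,0}=\{(j,u,\phi_{j,0}(u),v):u,v\in\mathbb F\},
$$
$$
S_{j,i}=\{(j,u,\phi_{j,0}(u),\phi_{j,i}(u)):u\in\mathbb F\}\qquad(1\le i\le j).
$$
We call $u$ the *abscissa*. Let $h_\theta=+1$ exactly on $\bigcup_j\big(S_{j,0}\setminus\bigcup_{i\ge1}S_{j,i}\big)$.

Graphs of polynomials of degree less than $m$ have VC dimension at most $m$. By Sauer's lemma, the hypotheses $h_\theta$ induce at most $(eN/m)^{mJ}$ patterns on $N\ge m$ points. Their VC dimension is therefore $O(mJ\log(2J))\le C_0mt^3$. Take $m=\lfloor d/(C_0t^3)\rfloor\ge2$.

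Let $\mathcal H$ be the union of these classes over all primes $\kappa>m$, placed on disjoint domains, with each hypothesis equal to $-1$ outside its own domain. A shattered set lies within one domain, so $\mathcal H$ has VC dimension at most $d$.

**The distributions.** Let $P_\theta$ be labeled by $h_\theta$. Its marginal is a mixture of uniform distributions on the following *components*.

| Component | Weight | Nominal label |
|---|---|---|
| Surface $S_{j,0}$ | $s_j$ | $+1$ |
| Curve $S_{j,i}$, $i\ge1$ | $s_i$ | $-1$ |
| Cube $G_j$ | $\beta$ | $-1$ |

Here $\beta$ makes the weights sum to one. Since $Jb\le1/2$, we have $\beta\ge1/(2t)\ge b$. True and nominal labels agree on every curve, and they disagree on at most a fraction $t/\kappa$ of any other component.

For the analysis, attach to each example the component that generated it. The density (3) applies unchanged to these tagged examples.

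Fix a learner of sample size $n$, and choose $\theta$ uniformly. We may assume that the learner has exactly $J$ rounds, and we regard its output as a classifier named in round $J+1$. Put $\gamma=s_t/8$. We will let $\kappa\to\infty$ with all other parameters fixed, so assume $t/\kappa\le\gamma$ and $m/\kappa\le\gamma/2$.

**Dates and balance.** Order the hidden sets lexicographically by $(j,i)$, and give them the *dates* $2,3,\dots,J+1$. An example received in round $\tau$ is *early* if its component has date greater than $\tau$.

Consider a hidden set in $G_j$ of date at least $\tau$. Its *$\tau$-parent* is $S_{j,0}$ if that surface has date less than $\tau$, and is $G_j$ otherwise. Write $\nu_g(A)$ for the fraction of $A$ on which $g=+1$. Call $g$ *$\tau$-balanced* if
$$
|\nu_g(A)-\nu_g(A')|\le\gamma
$$
for every hidden set $A$ of date at least $\tau$, where $A'$ is its $\tau$-parent.

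**Lemma 8 (Balanced classifiers reveal little).** *Let $S_{j,i}$ have date $\tau$, and let $g$ be $\tau$-balanced. Then $p_g\ge s_j/2$. Moreover, an example drawn from $P_\theta^g$ in round $\tau$ is early with probability at most $\lambda=8t^3b$.*

*Proof.* Let $A'$ be the $\tau$-parent of $S_{j,i}$, and put $x=\nu_g(A')$. The components $A'$ and $S_{j,i}$ have opposite nominal labels, and both have weight at least $s_j$.

If $i=0$, the error fractions of $g$ on them are at least $x-\gamma$ and $1-x-2\gamma$. If $i\ge1$, they are at least $1-x-\gamma$ and $x-\gamma$. In either case,
$$
p_g\ge s_j(1-3\gamma)\ge s_j/2\ge2\gamma.
$$

Now take a component of date greater than $\tau$. Let $\omega\le b$ be its weight and $z$ the error fraction of $g$ on it. By (3), it generates the example with probability at most $b+\omega z/w(p_g)$. We may assume $z>0$. There are three cases.

*A surface $S_{l,0}$ with $l>j$.* Here $\omega\le s_{j+1}$. By (2) and (4),
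$$
\omega z/w(p_g)\le s_{j+1}/w(s_j/2)\le2b.
$$

*A curve whose $\tau$-parent is a cube $G_l$.* Since $p_g\ge\beta(\nu_g(G_l)-\gamma)$, balance gives $z\le2tp_g+2\gamma\le3tp_g$. As $w(p_g)\ge p_g$, we get $\omega z/w(p_g)\le3tb$.

*A curve $S_{j,i'}$ with $i'>i\ge1$.* It has the same parent as $S_{j,i}$, so $z\le\nu_g(S_{j,i})+2\gamma$. Hence $s_iz\le p_g+2\gamma\le2p_g$, and (2) gives $w(p_g)\ge(z/2)\,w(s_i)$. Since $\omega\le s_{i+1}$,
$$
\omega z/w(p_g)\le2s_{i+1}/w(s_i)=2b.
$$

Each of the at most $2t^2$ components thus contributes at most $4tb$. ∎

An example from $P_\theta$ itself is early with probability at most $Jb\le\lambda$.

For $2\le\tau\le J+1$, let $B_\tau$ be the event that:

- at most $m-2$ early examples arrive before round $\tau$;
- every classifier named before round $\tau$ is balanced for its round; and
- some classifier named in round $\tau$ is not $\tau$-balanced.

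**Lemma 9 (Balance persists).** *For every $\tau$, $\Pr(B_\tau)\to0$ as $\kappa\to\infty$.*

*Proof.* First consider a passive experiment, in which the same learner receives all its examples from $P_\theta$, with nominal labels. Condition on the learner's coins, the tagged examples before round $\tau$, and the polynomials of date less than $\tau$. This fixes the classifiers named in round $\tau$ and all $\tau$-parents.

The sizes and weights of the components do not depend on $\theta$. The remaining polynomials are therefore conditionally independent and uniform, subject to interpolating the examples whose components have date at least $\tau$. All those examples were early. If there are at most $m-2$ of them, the values of these polynomials at any two other abscissae are independent and uniform.

Fix a named classifier $g$ and a hidden set $A$ of date at least $\tau$, with parent $A'$. Write
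$$
\nu_g(A)-\nu_g(A')=\frac1\kappa\sum_{u\in\mathbb F}Y_u,
$$
where $Y_u$ is the difference between the positive fractions of $g$ on the fibers of $A$ and $A'$ above $u$. The constrained abscissae contribute at most $m/\kappa\le\gamma/2$ in absolute value. At the other abscissae, the $Y_u$ are centered and pairwise independent, with variance at most $1/4$. By Chebyshev's inequality, the difference exceeds $\gamma$ in absolute value with probability at most $1/(\kappa\gamma^2)$.

Replacing nominal labels by true labels changes the transcript with probability at most $nt/\kappa$. So, in the passive experiment with true labels, $B_\tau$ has probability at most
$$
\frac{(n+1)J}{\kappa\gamma^2}+\frac{nt}\kappa .
$$

The event $B_\tau$ is determined by $\theta$, the coins and the transcript before round $\tau$. On this event, every classifier deployed before round $\tau$ has error at least $s_t/2$, by Lemma 8. By (3), the likelihood ratio of the actual experiment to the passive one is then at most $(2/s_t)^n$. This factor does not depend on $\kappa$, which proves the lemma. ∎

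**Conclusion.** Stop the actual experiment when an unbalanced classifier is first named, if that happens. By Lemma 8, the number of early examples in the stopped experiment is stochastically dominated by $\mathrm{Bin}(n,\lambda)$.

Suppose that this number is at most $m-2$ and that no $B_\tau$ occurs. Then every named classifier is balanced, including the output. Since $S_{t,t}$ has date $J+1$, Lemma 8 gives $p_{\hat g}\ge s_t/2$, and the learner fails. Letting $\kappa\to\infty$, we obtain
$$
\delta\ge\Pr[\mathrm{Bin}(n,\lambda)\le m-2].
$$
Markov's inequality now gives $n\lambda\ge\frac34(m-1)$. Also $(1-\lambda)^n\le\delta$ and $\lambda\le1/2$, so $n\lambda\ge\frac12\log\delta^{-1}$. Substituting the values of $m$ and $\lambda$ finishes the proof. ∎

### B.3 Proof of Theorem 6: Agnostic Upper Bound

It suffices to achieve robust excess risk $O(\varepsilon)$ and then rescale $\varepsilon$. Fix $h^\star\in\mathcal H$ whose robust risk is within $\varepsilon$ of the infimum, and put $p_\star=p_{h^\star}$. We keep the phases of Appendix B.1 and change the rule that shrinks $D$.

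#### B.3.1 Estimating $P$ from a Response

Fix a classifier $g$, and write $A_h=\{h\ne g\}$. For $M\ge1$, let $\mathcal F_M$ consist of the sets $A_h^c$ and
$$
A_h\setminus(A_{h_1}\cup\dots\cup A_{h_l}),\qquad0\le l\le M,
$$
with all hypotheses in $\mathcal H$. A measure $\mu$ is a *$\sigma$-estimate on $Z$* if
$$
|\mu(A)-P(A\cap Z)|\le\sqrt{P(A\cap Z)M\sigma}+M\sigma
\qquad\text{for all }M\ge1,\ A\in\mathcal F_M.
$$
For such a measure, put $L_M(A)=(\mu(A)/2-M\sigma)_+$. The inequality $\sqrt{xy}\le(x+y)/2$ gives
$$
L_M(A)\le P(A\cap Z)\le2\mu(A)+3M\sigma\le4L_M(A)+7M\sigma. \tag{7}
$$

**Lemma 10 (Magnified estimation).** *Let $a,\delta'\in(0,1/2]$. Call a sample of size $N=\lceil Ca^{-1}(d\log(1/a)+\log(1/\delta'))\rceil$ a batch. Fix a known set $Z$. Each of the following holds with probability at least $1-\delta'$.*

1. *A batch from $P$ yields an $a$-estimate on $Z$.*
2. *If $Z\subseteq E_{g'}$ and $\mathcal Q(p_{g'})\ge a$, then a batch from $P^{g'}$ and a batch from $P$ yield a number $\sigma\le a\,w(p_{g'})$ and a $\sigma$-estimate on $Z$.*

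*Proof.* We use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. For a family with growth function $\Pi$, with probability at least $1-\eta$, every set of probability $x$ has empirical frequency within $O(\sqrt{x\Gamma/N}+\Gamma/N)$ of $x$. Here $\Gamma=\log\Pi(2N)+\log(8/\eta)$.

For $\{A\cap Z:A\in\mathcal F_M\}$, Sauer's lemma gives $\log\Pi(2N)=O(Md\log(2eN/d))$. Use $\eta=2^{-M-1}\delta'$ and take a union bound over $M$. All deviations are then at most $\sqrt{xMa'}+Ma'$, where $a'=ca$ and $c$ is as small as we wish. This proves the first claim.

For the second, write $p=p_{g'}$, $q=\mathcal Q(p)$ and $w=p/q$. Let $\hat q$ and $\hat p$ be the empirical errors of $g'$ on the response batch and on the batch from $P$. We may assume that they obey the same deviation bound with $M=1$. Define
$$
\hat w=\mathcal Q^{-1}(\hat q)/\hat q\quad\text{if }\hat q\le1/2,
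\qquad
\hat w=\hat p/\hat q\quad\text{otherwise}.
$$

The relative error of $\hat q$ is $O(\xi)$, where $\xi=\sqrt{a'/q}\le\sqrt c$. In the first case $q<1$, and (5) shows that $\log\mathcal Q^{-1}(q)$ is $k_\star$-Lipschitz in $\log q$. In the second case $q\ge1/4$, so $p\gtrsim1$ by (5), and $\hat p$ has relative error $O(\xi)$. In both cases $\hat w=(1+O(\xi))w$.

Let $\mu$ be $\hat w$ times the empirical measure of the response batch, restricted to $Z$. Put $\sigma=a\hat w/2\in[aw/4,aw]$. If $x=P(A\cap Z)$, then $x\le p$ and $P^{g'}(A\cap Z)=x/w$. Thus
$$
|\mu(A)-x|\le2\sqrt{xMa'w}+2Ma'w+O(\xi x),
\qquad \xi x\le\sqrt{xa'w}.
$$
A small enough $c$ gives the claim. ∎

#### B.3.2 Three Kinds of Step

Fix $g$ and $D\subseteq\mathcal X$. Put
$$
Z_+=D\cap E_g,\qquad Z_-=D\setminus E_g,\qquad P_\pm(A)=P(A\cap Z_\pm).
$$
Reversing $g$ helps on $Z_+$ and hurts on $Z_-$. Let $h^D$ equal $h$ on $D$ and $g$ elsewhere. Then
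$$
p_{h^D}=P(E_g\setminus D)+x_h,\qquad x_h=P_+(A_h^c)+P_-(A_h),\qquad x_{h^\star}\le p_\star.
$$
Suppose that we have $\sigma_\pm$-estimates $\mu_\pm$ on $Z_\pm$, with associated functions $L_M^\pm$. These measures have finite support, so the minima below are attained.

A *coarse step* chooses $h_1$ minimizing $L_1^+(A_h^c)+L_1^-(A_h)$. It returns $D'=D\cap U$, where $U=A_{h_1}$. For this step we set $M=1$.

A *fine step* starts from the same $U$, and puts
$$
v=\mu_+(A_{h_1}^c),\qquad M=1\vee\lceil t\,\mathcal Q(v)/\varepsilon\rceil.
$$
As long as some set $B=A_h\setminus U$ satisfies
$$
\mu_+(B)>v/M+\tfrac12L_M^-(B), \tag{8}
$$
it adds $B$ to $U$. It then returns $D'=D\cap U$.

A *final step* chooses $\hat h$ minimizing $\mu_+(A_h^c)+\mu_-(A_h)$ and outputs $\hat h^D$.

**Lemma 11 (One step).** *Coarse and fine steps satisfy*
$$
P_+(U^c)\le4p_\star+7\sigma_+,\qquad
P_-(U)\le20p_\star+16\sigma_++7M^2\sigma_-. \tag{9}
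$$
*A fine step also satisfies*
$$
p_{(h^\star)^{D'}}-p_{(h^\star)^D}\le2v/M+3M\sigma_+,
\qquad v\le2p_\star+2\sigma_+. \tag{10}
$$
*With $\sigma=\sigma_++\sigma_-$, a final step satisfies*
$$
p_{\hat h^D}-p_{(h^\star)^D}=O(\sqrt{p_\star\sigma}+\sigma). \tag{11}
$$

*Proof.* Comparing $h_1$ with $h^\star$ and using (7), we have $L_1^+(A_{h_1}^c)+L_1^-(A_{h_1})\le p_\star$. Hence
$$
P_+(A_{h_1}^c)\le4p_\star+7\sigma_+,\qquad
P_-(A_{h_1})\le4p_\star+7\sigma_-,\qquad
v\le2p_\star+2\sigma_+.
$$
This proves (9) for a coarse step, and its first inequality for a fine step.

The sets added in a fine step are disjoint subsets of $A_{h_1}^c$. By (8), there are at most $M-1$ of them, and their $L_M^-$ values sum to at most $2v$. In particular, all sets examined belong to $\mathcal F_M$. By (7), the added sets have total $P_-$-mass at most $8v+7M(M-1)\sigma_-$. This completes (9).

At termination, (8) fails for $B=A_{h^\star}\setminus U$. By (7),
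$$
P_+(B)\le2\mu_+(B)+3M\sigma_+\le2v/M+P_-(B)+3M\sigma_+.
$$
The difference of errors in (10) equals $P_+(B)-P_-(B)$, which proves (10).

Finally, the objective of a final step is within $\sqrt{x_h\sigma}+\sigma$ of $x_h$, by Cauchy–Schwarz. Thus
$$
x_{\hat h}\le x_{h^\star}+\sqrt{x_{\hat h}\sigma}+\sqrt{x_{h^\star}\sigma}+2\sigma.
$$
It follows that $x_{\hat h}=O(p_\star+\sigma)$. Substituting this back gives (11). ∎

#### B.3.3 The Learner and Its Analysis

Set
$$
\Lambda=222t,\qquad b_0=c_1/\Psi_K^{\rm agn}(\varepsilon),\qquad a=b_0/(\Lambda t^2).
$$
Use batches as in Lemma 10, with $\delta'=\delta/(Ct^2)$.

Let $g_0$ be any classifier. Phase $j$ starts from $g=g_{j-1}$ and $D_0=\mathcal X$. It has $j$ steps, and step $i$ acts on $D_{i-1}$. If $j<t$, all steps are coarse and $g_j=g\oplus D_j$. Phase $t$ consists of $t-1$ fine steps followed by a final step.

Each step takes one round, as follows.

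- Round 1 draws all required batches from $P$. The single step of phase 1 uses these for both of its estimates.
- In phase $j\ge2$, step 1 deploys $g$ and draws one batch for the estimate $\mu_+$ of each step of the phase. Its own estimate $\mu_-$ uses a batch from $P$.
- Step $i\ge2$ deploys $g\oplus D_{i-1}$, whose error set contains $Z_-$, and so obtains $\mu_-$.

Every deployment also draws a test batch. If the deployed classifier has empirical error at most $2\varepsilon$ on it, the learner stops and outputs that classifier. By Chernoff's bound, except with probability $\delta'$, stopping implies robust risk at most $4\varepsilon$, and continuing implies robust risk at least $\varepsilon\ge a$.

Each batch is used once and is not inspected beforehand. Lemma 10 therefore applies conditionally on the batches used earlier. There are $T_t$ rounds and $O(t^2)$ batches, which gives the stated sample size. With probability at least $1-\delta$, all estimates and tests are valid. We assume this, and we assume that the learner does not stop early.

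For the analysis only, put
$$
\bar p=p_\star\vee\mathcal Q^{-1}(\varepsilon),\qquad
\bar q=\mathcal Q(\bar p),\qquad
\bar M=t\bar q/\varepsilon,\qquad
b=(\bar q/\varepsilon)^2b_0=\Lambda a\bar M^2.
$$
For every $q\in[\varepsilon,1]$,
$$
(q/\varepsilon)^2\,\Psi_K^{\rm real}(q)
=\varepsilon^{-2}\max\{q,\ \rho^{1/(K-1)}q^{2-K_\star}\}
\le\Psi_K^{\rm agn}(\varepsilon).
$$
Thus $b\le c_1/\Psi_K^{\rm real}(\bar q)\le\bar q$, and Lemma 3 gives $s_t(b)<\bar p$. Put $\tilde s_j=s_j(b)\vee\bar p$. Since $b\,w(\bar p)=b\bar p/\bar q\le\bar p$, we have
$$
\tilde s_0=1,\qquad b\,w(\tilde s_{j-1})\le\tilde s_j,\qquad\tilde s_t=\bar p. \tag{12}
$$

We claim that, after a coarse or fine step $i$ of any phase,
$$
p_{g\oplus D_i}\le\Lambda\tilde s_i. \tag{13}
$$
Assume this for all earlier steps, and consider step $i$ of phase $j$. Lemma 10, together with (2) and (12), gives
$$
\sigma_+\le a\,w(\Lambda\tilde s_{j-1})\le\tilde s_j/\bar M^2,
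\qquad
\sigma_-\le a\,w(\Lambda\tilde s_{i-1})\le\tilde s_i/\bar M^2. \tag{14}
$$
These bounds also cover estimates taken directly from $P$, because $w(\Lambda\tilde s_0)=1$.

In a fine step we have $j=t$. Hence $v\le4\bar p$ by (10), and $M\le5\bar M$ by (2). In a coarse step, $M=1\le\bar M$. Sum the first bound of (9) over steps $1,\dots,i$, and add the second bound for step $i$. This gives
$$
p_{g\oplus D_i}\le11i\,\tilde s_j+36\tilde s_j+175\tilde s_i\le\Lambda\tilde s_i,
$$
which proves (13).

Now consider phase $t$. At its start, $(h^\star)^{D_0}=h^\star$. In each fine step,
$$
v/M\le\varepsilon w(v)/t\le4\varepsilon w(\bar p)/t=4\bar p/\bar M,
\qquad
M\sigma_+\le5\bar p/\bar M.
$$
By (10), each such step raises the error of $(h^\star)^D$ by at most $23\bar p/\bar M$. In the final step $i=j=t$, so (14) gives $\sigma_\pm\le\bar p/\bar M^2$. By (11), this step costs a further $O(\bar p/\bar M)$. Altogether,
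$$
p_{\hat g}\le p_\star+O(t\bar p/\bar M)\le\bar p+O(\varepsilon\,w(\bar p)).
$$
The last inequality of (2) now yields
$$
\mathcal R(\hat g)\le\bar q+O(\varepsilon)\le\mathcal R(h^\star)+O(\varepsilon).\qquad∎
$$

### B.4 Proof of Theorem 7: Agnostic Lower Bound

We use the standard noisy cube, as do Aigner-Horev et al. (2026). The additional task is to bound the information in a response, which requires keeping all errors away from $p_c$ unless they exceed it.

Let $c_0$ be half the value of $p_c$ at radius $\bar\rho$. Put $m_0=c_0$ if $1-p_c\le c_0/8$, and $m_0=c_0/8$ otherwise. Let $\gamma=9k_\star\varepsilon/m_0\le1/2$.

Take shattered points $x_0,\dots,x_\ell$. For $\omega\in\{-1,1\}^\ell$, let $P_\omega$ give $x_0$ mass $1-m_0$ and label $-1$. For $i\ge1$, let it give $x_i$ mass $m_0/\ell$, and label $\omega_i$ with probability $(1+\gamma)/2$.

Depending only on $g(x_0)$, the error of $g$ lies in $[m_0/4,3m_0/4]$ or in $[1-3m_0/4,1-m_0/4]$. By the choice of $m_0$, either $p_g>p_c$ for all $\omega$, or $p_g\le p_c-c_0/8$ for all $\omega$. In the second case $1-\mathcal Q(p_g)\gtrsim1$, because $\mathcal Q'\ge1/k_\star$ below $p_c$. Also, $\mathcal Q$ is $O(1)$-Lipschitz on $[m_0/4,1]$ by (5). Each of the two densities $\mathcal Q(p_g)/p_g$ and $(1-\mathcal Q(p_g))/(1-p_g)$ is therefore either zero for all $\omega$, or of constant order and Lipschitz in $p_g$.

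Reversing $\omega_i$ changes $p_g$ by $m_0\gamma/\ell$. Under $P_\omega^g$, the two atoms at $x_i$ have mass $O(1/\ell)$ and change by a factor $1+O(\gamma)$. All other atoms change by a factor $1+O(\gamma/\ell)$. The $\chi^2$-divergence between the two responses, and hence their KL divergence, is thus $O(\gamma^2/\ell)$, uniformly in $g$. The same bound holds for examples from $P_\omega$. By the chain rule, transcripts of $n$ examples have KL divergence $O(n\gamma^2/\ell)$, whatever the number of rounds.

An output that disagrees with $\omega$ at $\ell/8$ or more of $x_1,\dots,x_\ell$ has excess error at least $m_0\gamma/8$. Its robust excess risk is then at least $m_0\gamma/(8k_\star)>\varepsilon$.

First take $\ell=d-1$. If $n\le c\ell/\gamma^2$, Pinsker's inequality puts neighboring transcripts within total variation $1/2$. For uniform $\omega$, the expected number of disagreements is then at least $\ell/4$. So there are at least $\ell/8$ disagreements with probability at least $1/7>\delta$. This proves $n\gtrsim d/\varepsilon^2$.

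Now take $\ell=1$. A successful learner tests the two signs with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives $2\delta\ge\frac12\exp(-O(n\gamma^2))$. Hence $n\gtrsim\varepsilon^{-2}\log\delta^{-1}$. ∎
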